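# Many Walkmen: A Tight Communication Lower Bound for Decentralized Optimization with Independent Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walkman solves consensus optimization problems by passing one token along a random walk. Its authors suggested running several walks that exchange information. We determine how much communication this can save.

We allow any number of independent stationary walks with a common irreducible transition matrix. The walks carry messages of any length and may leave information at the agents for each other. We prove that, for small $\epsilon$, every span algorithm needs $\Omega(t_{\rm hit}\sqrt\kappa\ln(1/\epsilon))$ communications on some least-squares problem. Here $t_{\rm hit}$ is the maximal hitting time of one walk, and $\kappa\ge1$ is the mean smoothness constant divided by the strong convexity modulus. One walk attains this bound, so more walks save at most a universal constant factor in the worst case. The bound extends to reversible walks with different transition matrices and to gossip. It follows from a new inequality: walks that relay information between two sets of agents complete at most a constant times as many trips per step as one walk does.

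We also show that, for bounded $\kappa$, Walkman itself needs only $O(t_{\rm hit}\ln(1/\epsilon))$ communications. If all agents have the same smoothness constant, this is optimal in our model up to a factor $O(\ln n)$ on every network of $n$ agents.

## I. Introduction

Let $G=(V,E)$ be a strongly connected directed graph with $n\ge2$ agents and $m$ arcs. The agents wish to solve

$$\min_{x\in\mathbb R^p}\ F(x):=r(x)+\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

Only agent $i$ knows $f_i$, which is convex and has an $L_i$-Lipschitz gradient. The regularizer $r$ is closed, proper, convex and known to all. We assume that $F$ is $\mu$-strongly convex with minimizer $x^\star$, and we write $\bar L=\frac1n\sum_iL_i$ and $\kappa=\bar L/\mu$.

Messages travel along random walks. For an irreducible transition matrix $\mathbf P$ on $G$, let $\pi$ be the stationary distribution and $\tau_j$ the first time $t\ge0$ at which the walk is at $j$. Put $t_{\rm hit}=\max_{i,j}\mathbb E_i\tau_j$.

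### A. The literature

Mao, Yuan, Hu, Gu, Sayed and Yin [1] introduced Walkman, a form of ADMM driven by one walk. For least squares with symmetric $\mathbf P$ and fixed conditioning, they give the communication bound

$$O\Big(\frac{n\ln^3n}{(1-\lambda_2(\mathbf P))^2}\,\ln\frac1\epsilon\Big).\tag{2}$$

This beats the bounds for gossip methods on well-connected graphs and is far worse on a cycle. They name simultaneous, interacting walks as a direction for future work.

Later analyses of one walk use hitting and cover times [2]–[4]. The closest to ours is by Even [2]. He proves a lower bound of order $t_{\rm hit}\sqrt\kappa\ln(1/\epsilon)$ for a single walk, with $\kappa$ the condition number of the sum.

Algorithms with several walks were proposed by Ye et al. [5] and Hendrikx [6]. The latter handles general graphs by letting the tokens mix between updates. Yeh and Chen [7] study tokens that exchange information when they meet, and give lower bounds on complete graphs. Lower bounds for synchronous communication appear in [8], [9].

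In probability, hitting and cover times of parallel walks are studied in [10], [11], and rumors carried by walks on lattices in [12]. Our way of passing information is the visit-exchange protocol of [13]. Lyons, Pemantle and Peres [14] proved that, when links fire at independent exponential times, the expected passage time is at least the effective resistance. We extend their inequality, up to a constant, from memoryless links to walks. We know of no earlier bound of this kind that holds for every chain and every number of walks.

### B. Contribution

Our main result, Theorem 1, concerns $K$ independent stationary walks that relay information from one set of agents to another. It states that they complete trips at most $CK$ times as often as one walk, where $C$ is universal.

Theorem 2 turns this into a lower bound for span algorithms. Two upper bounds show how sharp it is. Theorem 3 replaces the network factor in (2) by $t_{\rm hit}$ for Walkman itself, and Theorem 4 gives an accelerated method with one walk. For small $\epsilon$, they have two consequences.

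- Over least-squares problems with a given $\kappa\ge1$, the optimal communication is $\Theta(t_{\rm hit}\sqrt\kappa\ln(1/\epsilon))$, however many walks are allowed.
- With a common smoothness constant and bounded $\kappa$, as in [1], neither more walks nor gossip with the same link frequencies can beat Walkman by more than $O(\ln n)$. No connectivity condition is needed; see Table I.

| Network | Walkman, by [1] | Walkman, by Theorem 3 | Lower bound, any number of walks |
|---|---|---|---|
| General | $n\ln^3n/(1-\lambda_2)^2$ | $t_{\rm hit}$ | $t_{\rm hit}/\ln n$ |
| Complete graph | $n\ln^3n$ | $n$ | $n/\ln n$ |
| Two-dimensional torus | $n^3\ln^3n$ | $n\ln n$ | $n$ |
| Cycle | $n^5\ln^3n$ | $n^2$ | $n^2$ |

*Table I. Orders of communication, divided by $\ln(1/\epsilon)$, for least squares with equal $L_i$, bounded $\kappa\ge1$ and $\epsilon\le1/(64n^2)$. The general bound of [1] is for symmetric $\mathbf P$. The examples use the lazy simple random walk. The lower bounds are for span algorithms.*

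### C. Discussion

Time runs in rounds $t=1,2,\dots$. In round $t$, a walk $X$ carries one message from $X_{t-1}$ to $X_t$. We compare communication patterns that use the links in the same proportions as one walk with matrix $\mathbf P$.

**Assumption 1.** For some $\nu>0$, each arc $(i,j)$ with $i\ne j$ carries on average $\nu\pi_iP_{ij}$ messages per round. The messages are generated in one of three ways:

- **(a)** by $K=\nu$ independent stationary walks with matrix $\mathbf P$;
- **(b)** by $K$ independent stationary reversible walks, each with its own transition matrix and possibly confined to part of the network;
- **(c)** by random sets of arcs, one per round, that are independent and identically distributed.

The *cost* of $T$ rounds is $\nu T$. Thus one step of one walk costs one unit, as in [1].

On an undirected graph, case (c) includes synchronous gossip ($\nu=m$) and gossip over one uniformly random edge ($\nu=2$). For both, $\mathbf P$ is the simple random walk.

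A bound on hitting times would not give our result. On a cycle, the nearest of $K\le n$ stationary walks typically reaches a given agent in about $(n/K)^2$ rounds, which is a quadratic speed-up. One must follow the information as it changes carriers. The argument of [14] does not apply directly either, because the positions of the walks are correlated with the set of informed agents.

Our results have three limitations. The algorithm does not control the pattern, so routing and adaptive scheduling are excluded. The lower bound uses the span model, as in [2], [8], [9]. Finally, for equal $L_i$ and large $\kappa$, we do not prove a matching upper bound on every graph.

Section II defines relays, and Section III bounds their number. Section IV proves the lower bound, Section V gives the upper bounds, and Section VI compares them. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

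## II. Relays and Capacity

A *relay* from $A\subset V$ to $B\subset V$ is a sequence of messages sent in strictly increasing rounds. Its first sender is in $A$, each later sender is the previous receiver, and its last receiver is in $B$. A *window* is a set of consecutive rounds.

Fix disjoint nonempty sets $A$ and $B$. Let $N_T$ be the largest number of disjoint windows in $\{1,\dots,T\}$ that each contain a relay from $A$ to $B$.

Let $h(i)$ be the probability that the $\mathbf P$-walk from $i$ is in $B$ before it is in $A$. Define

$$\operatorname{cap}=\operatorname{cap}(A,B):=\sum_{i\in A}\pi_i\,\mathbf Ph(i).$$

This is the rate at which one stationary walk makes trips from $A$ to $B$.

The function $d=\mathbf Ph-h$ is nonnegative on $A$, nonpositive on $B$ and zero elsewhere. Also $\sum_i\pi_id(i)=0$. Hence

$$\sum_{i\in A}\pi_id(i)=-\sum_{i\in B}\pi_id(i)=\operatorname{cap},\qquad
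\sum_{i,j}\pi_iP_{ij}\big(h(j)-h(i)\big)^2=-2\sum_i\pi_ih(i)d(i)=2\operatorname{cap}.\tag{3}$$

Define $h^*$ and $d^*$ in the same way for the reversed chain $P^*_{ij}=\pi_jP_{ji}/\pi_i$. The number $-\sum_{i\in B}\pi_id(i)$ is the stationary weight of the paths from $B$ to $A$ whose interior avoids $A\cup B$. Reversing these paths shows that $\mathbf P^*$ has the same capacity. So (3) also holds for $\mathbf P^*$, $h^*$ and $d^*$.

We use two classical identities [15, Ch. 2]. If $a\ne b$, $\tau_a^+$ is the first positive time at $a$, and $g$ is any function, then

$$\pi_a\Pr\nolimits_a(\tau_b<\tau_a^+)=\frac1{\mathbb E_a\tau_b+\mathbb E_b\tau_a},\qquad
\mathbb E_a\sum_{t=1}^{\tau_a^+}g(X_t)=\frac1{\pi_a}\sum_j\pi_jg(j).\tag{4}$$

In particular, some pair of agents satisfies $\operatorname{cap}(\{a\},\{b\})\le1/t_{\rm hit}$.

## III. The Relay Inequality

Put $\alpha=\nu\operatorname{cap}$. In cases (a) and (b), define the *height* of walk $j$ as $Y^j_t=h^*(X^j_t)$, and let $e_j=\mathbb E(Y_1^j-Y_0^j)^2$. By (3) and Assumption 1,

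$$\sum_je_j=2\alpha.\tag{5}$$

Given a speed $v>0$, we enclose the future of each walk in a cone. Set

$$U^j_t=\sup_{s\ge t}\{Y^j_s-v(s-t)\},\qquad W^j_t=\inf_{s\ge t}\{Y^j_s+v(s-t)\},\qquad Z^j_t=U^j_t-W^j_t.$$

These processes are jointly stationary. They satisfy

$$W^j_t\le Y^j_t\le U^j_t,\qquad W^j_{t-1}\le W^j_t+v.\tag{6}$$

The first lemma concerns a single walk.

**Lemma 1.** In cases (a) and (b), every walk $j$ has the following properties.

1. $\mathbb EZ^j_0\le9e_j/v$.
2. Let $J_j$ be the largest number of non-overlapping intervals $[s,t]\subset[0,T]$ with $|Y^j_t-Y^j_s|>1/3$. Then $\mathbb EJ_j\le CTe_j$.

The proof is in Appendix A. The next lemma handles the interaction between walks.

**Lemma 2.** In cases (a) and (b), fix $a\in\mathbb R$ and a window of $\ell$ rounds. The probability that the window contains a relay from $\{h^*\le a\}$ to $\{h^*\ge a+1/3\}$ is at most $C\alpha\ell$.

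*Proof.* By stationarity, take the window $\{1,\dots,\ell\}$. Let $v=1/(6\ell)$. We build a barrier that rises at speed $v$ and makes one extra jump for each walk:

$$\phi_0=a,\qquad \sigma_j=\min\{t\ge0:W_t^j\le\phi_t\},\qquad \phi_{t+1}=\phi_t+v+\sum_{j:\sigma_j=t}Z_t^j.$$

The recursion is well defined, and every $\sigma_j$ is finite.

*Step 1: no relay passes the barrier.* We show by induction that every agent reached from $\{h^*\le a\}$ by round $t$ has $h^*\le\phi_t$. Suppose walk $j$ leaves such an agent in round $t+1$. Then $W^j_t\le Y^j_t\le\phi_t$, so $\sigma:=\sigma_j\le t$. Therefore

$$Y^j_{t+1}\le U^j_\sigma+v(t+1-\sigma)\le\phi_\sigma+Z^j_\sigma+v(t+1-\sigma)\le\phi_{t+1}.$$

Since $\phi_\ell\le a+\frac16+\sum_jZ^j_{\sigma_j}$, the relay in the statement requires

$$\sum_jZ^j_{\sigma_j}\ge\frac16.\tag{7}$$

*Step 2: each jump is small on average.* Fix $j$, and let $\tilde\phi$ be the barrier built from the other walks alone. It is independent of walk $j$. The two barriers agree up to and including time $\sigma_j$, so

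$$\sigma_j=\min\{t\ge0:W_t^j\le\tilde\phi_t\}.$$

By (6), the event $\sigma_j=t$ implies $W^j_t\in I_t$, where

$$I_0=(-\infty,\tilde\phi_0],\qquad I_t=(\tilde\phi_{t-1}-v,\ \tilde\phi_t]\quad(t\ge1).$$

The barrier rises by at least $v$ per round, so no real number lies in more than two of these intervals. Independence and stationarity give

$$\mathbb E\big[Z^j_{\sigma_j}\mid\tilde\phi\big]
\le\sum_{t\ge0}\mathbb E\big[Z^j_t\mathbf 1\{W^j_t\in I_t\}\mid\tilde\phi\big]
=\sum_{t\ge0}\mathbb E\big[Z^j_0\mathbf 1\{W^j_0\in I_t\}\mid\tilde\phi\big]\le2\,\mathbb EZ_0^j.$$

By Lemma 1 and (5), the sum in (7) has mean at most $36\alpha/v=216\alpha\ell$. Markov's inequality finishes the proof. ∎

**Theorem 1.** Under Assumption 1, for all disjoint nonempty $A,B\subset V$ and all $T\ge1$,

$$\mathbb EN_T\le C\,\nu T\operatorname{cap}(A,B).$$

In case (c), one may take $C=1$.

*Proof.* *Cases (a) and (b).* Summing Lemma 2 over window lengths would lose a logarithm. To avoid this, we split relays in two.

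A *ride* is a sequence of consecutive steps of one walk. Given a relay, take the walk that carries its first message, and follow that walk up to the last message it carries in the relay. Repeat with the remaining messages. This produces a relay in the same window that consists of rides on distinct walks.

Choose $N_T$ disjoint windows and one such relay in each. We divide the windows into three groups.

The first group consists of the windows longer than $1/\alpha$. There are at most $\alpha T$ of them.

The second group consists of the other windows in which some ride changes the height by more than $1/3$. There are at most $\sum_jJ_j$ of them. This sum has mean at most $C\alpha T$ by Lemma 1 and (5).

In each remaining window, cut the relay after the first ride that ends at height at least $1/3$. That ride ends below $2/3$. We obtain a relay from $\{h^*\le0\}$ to $\{h^*\ge1/3\}$ and a relay from $\{h^*\le2/3\}$ to $\{h^*\ge1\}$. They use disjoint sets of walks.

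The van den Berg–Kesten–Reimer inequality [16] applies to any two events in a finite product probability space. It bounds the probability that they are certified by disjoint sets of coordinates by the product of their probabilities. We take the trajectories of the walks as coordinates. By Lemma 2, a fixed block of $2\ell$ rounds contains such a pair of relays with probability at most $C\alpha^2\ell^2$.

Each window of the third group has length in $(\ell/2,\ell]$ for a power of two $\ell<\min\{2/\alpha,2T\}$. It lies in a block $(s\ell,(s+2)\ell]$ for an integer $0\le s<T/\ell$. There are at most $2T/\ell$ such blocks, and each holds at most three windows of this size. The expected size of the third group is therefore at most

$$\sum_{\ell=1,2,4,\dots;\ \ell<2/\alpha}\frac{6T}\ell\,C\alpha^2\ell^2\le24\,C\alpha T.$$

*Case (c).* This is a discrete, directed version of the bound in [14]. Keep a level $\phi\in[0,1)$, initially $0$. In each round, consider the messages $(i,j)$ with $h(i)\le\phi$, and raise $\phi$ to the largest $h(j)$ among them if that is higher. When $\phi$ reaches $1$, reset it to $0$.

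Every window that contains a relay from $A$ to $B$ contains a reset. So $N_T$ is at most the total rise of $\phi$.

Given the current level, put $g=(h-\phi)^+$. On $\{h>\phi\}$ we have $\mathbf Pg-g\ge d$. By stationarity of $\pi$ and (3), the expected rise in one round is at most

$$\nu\sum_{h(i)\le\phi}\pi_i\,\mathbf Pg(i)=-\nu\sum_{h(i)>\phi}\pi_i(\mathbf Pg-g)(i)\le-\nu\sum_{h(i)>\phi}\pi_id(i)=\alpha.\qquad∎$$

**Remark 1.** The walks must either share a matrix or be reversible; the theorem fails if both conditions are dropped. On an even cycle, let two walks rotate deterministically in opposite directions from independent uniform starts. They use each arc as often as two simple random walks. Between antipodal agents, however, $N_T$ grows like $T/n$, whereas $\nu T\operatorname{cap}=4T/n^2$.

## IV. Lower Bound for Least Squares

In this section,

$$f_i(x)=\tfrac12\|\mathbf A_ix-b_i\|^2,\qquad r(x)=\tfrac\mu2\|x\|^2,\qquad \|\mathbf A_i^{\mathsf T}\mathbf A_i\|\le L_i.\tag{8}$$

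Adding $r$ to every $f_i$ gives the unregularized form used in [1] and does not affect the argument.

Let $\mathcal M_i^t$ be the smallest subspace that is invariant under $\mathbf A_i^{\mathsf T}\mathbf A_i$ and contains the following:

- the vector $\mathbf A_i^{\mathsf T}b_i$;
- for $t\ge1$, the space $\mathcal M_i^{t-1}$;
- for $t\ge1$, the space $\mathcal M_j^{t-1}$ of every agent $j$ that sends to $i$ in round $t$.

A *span algorithm* is one whose output $\hat x$ after $T$ rounds lies in $\sum_i\mathcal M_i^T$. It may be randomized and may know the whole pattern in advance. It may use unlimited memory, unlimited message length, and any number of local gradient and proximal steps. Walkman with the initialization of [1] is a span algorithm. So are D-ADMM, EXTRA and exact diffusion started from zero.

We say that an algorithm *reaches accuracy* $\epsilon$ if $\|\hat x-x^\star\|^2\le\epsilon\|x^\star\|^2$ with probability at least $1/2$.

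**Theorem 2.** Fix $\mu>0$, constants $L_i\ge0$, and disjoint sets $A,B$ with

$$w:=\frac1n\min\Big\{\sum_{i\in A}L_i,\ \sum_{i\in B}L_i\Big\}>0.$$

Define $\gamma>0$ by $\cosh\gamma=1+\mu/w$, and let $0<\epsilon\le e^{-2\gamma}/4$. There is a problem (8) of dimension $p\le\gamma^{-1}\ln(1/\epsilon)$ with the following property. Under Assumption 1, every span algorithm that reaches accuracy $\epsilon$ in $T$ rounds has cost

$$\nu T\ge\frac{c\,\ln(1/\epsilon)}{\gamma\operatorname{cap}(A,B)}.\tag{9}$$

*Proof.* We split Nesterov's quadratic [17] between $A$ and $B$, as in [8], [9]. Put $q=e^{-\gamma}$ and $M=\lfloor\ln(1/(2\epsilon))/(2\gamma)\rfloor$. The condition on $\epsilon$ gives $M\ge1$ and $M\ge\ln(1/\epsilon)/(8\gamma)$.

Let $p=2M$. With the constant $x_0=1$, define

$$g_s(x)=\frac w4(x_s-x_{s+1})^2\quad(0\le s<p),\qquad g_p(x)=\frac w4(1-q)x_p^2.$$

Terms of the same parity involve disjoint variables. Their sum therefore has a Hessian of norm at most $w$. Set

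$$f_i=\frac{nL_i}{\sum_{j\in A}L_j}\sum_{s\text{ even}}g_s\quad(i\in A),\qquad
f_i=\frac{nL_i}{\sum_{j\in B}L_j}\sum_{s\text{ odd}}g_s\quad(i\in B),$$

and $f_i=0$ for the other agents. These functions satisfy (8), and $F=r+\sum_sg_s$.

With the convention $x_{p+1}=qx_p$, the optimality conditions are

$$\mu x_s+\tfrac w2(2x_s-x_{s-1}-x_{s+1})=0,\qquad1\le s\le p.$$

Their solution is $x_s^\star=q^s$. Let $E_l$ be the span of the first $\min\{l,p\}$ coordinate vectors. Every $\hat x\in E_M$ satisfies

$$\|\hat x-x^\star\|^2\ge\frac{q^{2M}}{1+q^{2M}}\|x^\star\|^2>\epsilon\|x^\star\|^2.\tag{10}$$

We now assign each agent a level, initially $1$ on $A$ and $0$ elsewhere. In each round, an agent takes the maximum of its own level and the previous levels of its senders. It then rounds up to an odd number if it is in $A$, or to an even number if it is in $B$.

The Hessians on $A$ preserve $E_l$ for odd $l$, and those on $B$ preserve $E_l$ for even $l$. Moreover, $\mathbf A_i^{\mathsf T}b_i$ lies in $E_1$ on $A$ and vanishes elsewhere. By induction, an agent of level $l$ has $\mathcal M_i^t\subset E_l$.

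Let $t_l$ be the first time at which some agent has level $l$. For odd $l$, rounding creates level $l$ only in $A$. Level $l+1$ first appears when an agent in $B$ receives level $l$. Tracing this message back gives a relay from $A$ to $B$ in the window $(t_l,t_{l+1}]$.

By (10), an accurate output requires level $M+1$, and hence $N_T\ge M/2$. This must have probability at least $1/2$, so $\mathbb EN_T\ge M/4$. Theorem 1 now gives (9). ∎

**Remark 2.** In case (a) with aperiodic $\mathbf P$, the walks may start anywhere if $\epsilon$ is small enough. Couple each walk with its own stationary copy. This increases $N_T$ by at most the last coupling time, whose mean is bounded in terms of $\mathbf P$ and $K$. So (9) holds for all $\epsilon\le\epsilon_0(\mathbf P,K,\gamma)$.

## V. Linear Convergence with One Walk

We state Walkman with a penalty $\beta_i>0$ for each agent. Equal penalties give the algorithm of [1] with its proximal update. Let $(i_k)_{k\ge0}$ be a walk with matrix $\mathbf P$. With $i=i_k$, iteration $k$ is

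$$\begin{aligned}
x^{k+1}&=\arg\min_x\Big\{r(x)+\frac1n\sum_j\Big(\langle z_j^k,x-y_j^k\rangle+\frac{\beta_j}2\|x-y_j^k\|^2\Big)\Big\},\\
y_i^{k+1}&=\operatorname{prox}_{f_i/\beta_i}\big(x^{k+1}+z_i^k/\beta_i\big),\\
z_i^{k+1}&=z_i^k+\beta_i(x^{k+1}-y_i^{k+1}).
\end{aligned}\tag{11}$$

The other local variables do not change. The token is the single vector $\sum_j(\beta_jy_j^k-z_j^k)$. Write

$$\bar\beta=\frac1n\sum_i\beta_i,\qquad\theta_i=\frac{\beta_i}{n\bar\beta},\qquad u_i^k=\|y_i^k-x^\star\|^2,\qquad R_k=\sum_i\theta_iu_i^k.$$

**Theorem 3.** Consider problem (1), and let $\beta_i\ge L_i$ and $z_i^0=\nabla f_i(y_i^0)$ for all $i$. For every irreducible $\mathbf P$ and every starting agent,

$$\mathbb EF(x^{k+1})-F(x^\star)\le\frac{\bar\beta R_0}2\exp\Big(1-\frac k{4t_{\rm hit}(1+\bar\beta/\mu)}\Big).$$

*Proof.* The optimality condition for $y_i^{k+1}$ maintains $z_i^k=\nabla f_i(y_i^k)$. Define

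$$D_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle,\qquad
\psi_i(x;y)=f_i(x)-D_i(x,y)+\frac{\beta_i}2\|x-y\|^2.$$

Then $x^{k+1}$ minimizes the $\bar\beta$-strongly convex function $r+\frac1n\sum_i\psi_i(\cdot\,;y_i^k)$. Let $\Psi_k$ be its minimum value minus $F(x^\star)$. Since $0\le D_i(x,y)\le\frac{\beta_i}2\|x-y\|^2$,

$$F(x^{k+1})-F(x^\star)\le\Psi_k\le\frac{\bar\beta}2\big(R_k-\|x^{k+1}-x^\star\|^2\big).\tag{12}$$

With $\delta=\mu/(\mu+\bar\beta)$, strong convexity of $F$ gives

$$\|x^{k+1}-x^\star\|^2\le(1-\delta)R_k.\tag{13}$$

*Step 1: the active agent.* Let $i=i_k$, $x=x^{k+1}$, $y=y_i^k$ and $y^+=y_i^{k+1}$. Put $\Delta=\nabla f_i(y^+)-\nabla f_i(y)=\beta_i(x-y^+)$. As in [1], expansion gives

$$\psi_i(x;y)-\psi_i(x;y^+)=D_i(y,y^+)+\frac{\beta_i}2\|y-y^+\|^2-\frac{\|\Delta\|^2}{\beta_i}.$$

Each of the first two terms on the right is at least $\|\Delta\|^2/(2\beta_i)$, because $f_i$ is convex and $\beta_i$-smooth. Hence $\Psi_k$ is nonincreasing.

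Let $s_i^k=2D_i(x^\star,y_i^k)/\beta_i$, which lies in $[0,u_i^k]$. We have

$$D_i(x^\star,y^+)-D_i(x^\star,y)+D_i(y^+,y)=\langle\Delta,y^+-x^\star\rangle\le\frac{\beta_i}2\big(\|x-x^\star\|^2-u_i^{k+1}\big).$$

Together with (13), this yields

$$u_i^{k+1}+s_i^{k+1}-s_i^k\le(1-\delta)R_k\qquad(i=i_k).\tag{14}$$

*Step 2: a Lyapunov function.* We weight each local error by how long it will remain in use. Return times play a related role in [2], [3]. Define

$$\omega_j=\frac{\theta_j}{\pi_j},\qquad\chi(j)=(1-\delta)\omega_j+\delta,\qquad a_i(j)=\mathbb E_j\sum_{t=0}^{\tau_i}\chi(X_t).$$

Then $\sum_j\pi_j\chi(j)=1$ and $a_i(i)=\chi(i)$. For $j\ne i$, we have $\mathbf Pa_i(j)=a_i(j)-\chi(j)$. The second identity in (4) gives $\mathbf Pa_i(i)=1/\pi_i$.

By the first identity in (4), the expected number of visits to $l\ne i$ during $[0,\tau_i]$ is at most $2t_{\rm hit}\pi_l$. The same holds for $l=i$, since $1/\pi_i\le1+t_{\rm hit}\le2t_{\rm hit}$. Thus $a_i(j)\le2t_{\rm hit}$, and

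$$\Phi_k:=\sum_i\theta_ia_i(i_k)u_i^k+\sum_i\omega_is_i^k\le4t_{\rm hit}R_k.$$

Condition on $i_0,\dots,i_k$, and write $j=i_k$. By (14),

$$\mathbb E[\Phi_{k+1}\mid i_0,\dots,i_k]=\Phi_k-\chi(j)R_k+\omega_j\big(u_j^{k+1}+s_j^{k+1}-s_j^k\big)\le\Phi_k-\delta R_k.$$

*Step 3: the rate.* Put $\rho=\delta/(4t_{\rm hit})$. Step 2 gives $\mathbb E\Phi_k\le e^{-\rho k}\Phi_0$ and

$$\sum_{l\ge k}\mathbb ER_l\le\mathbb E\Phi_k/\delta\le\rho^{-1}e^{-\rho k}R_0.$$

If $k\ge1/\rho$, average the bound $\Psi_k\le\Psi_l\le\bar\beta R_l/2$ over the last $\lceil1/\rho\rceil$ indices $l\le k$. This gives $\mathbb E\Psi_k\le\frac12\bar\beta R_0e^{1-\rho k}$. For smaller $k$, the same bound follows from $\Psi_k\le\Psi_0$. Now apply (12). ∎

There are two ways to initialize the token. If $\beta_i>L_i$, each agent can solve $\nabla f_i(y_i^0)=\beta_iy_i^0$, as in [1], and the token starts at zero. Alternatively, take $y_i^0=0$, so that $R_0=\|x^\star\|^2$, and first collect $\sum_i\nabla f_i(0)$ along the walk.

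To bound the cost of the second option, note that any $\lfloor2t_{\rm hit}\rfloor+1$ consecutive steps visit a given agent with conditional probability at least $1/2$. Therefore

$$\Pr(\text{agent }i\text{ is missed in }l\text{ given consecutive steps})\le2e^{-l/(5t_{\rm hit})}.\tag{15}$$

By a union bound, the collection takes $O(t_{\rm hit}\ln n)$ steps with probability at least $0.95$.

For large $\kappa$, one could collect a full gradient for each step of Nesterov's method. That loses a factor $\ln n$. The next theorem removes it, and we include it to show that the lower bound is tight.

**Theorem 4.** Let $r=\frac\mu2\|\cdot\|^2$, $\kappa\ge1$ and $0<\epsilon<1$. For every irreducible $\mathbf P$, there is a one-walk algorithm that attains $\|\hat x-x^\star\|^2\le\epsilon\|x^\star\|^2$ with probability at least $3/4$ within

$$C\,t_{\rm hit}\big(\ln n+\sqrt\kappa\,\ln(2\kappa/\epsilon)\big)$$

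steps. It uses $n$, $\mu$, the $L_i$ and $t_{\rm hit}$ as parameters. Its token holds five vectors and $O(1)$ scalars. On problems (8), it is a span algorithm.

The algorithm and the proof are in Appendix B.

## VI. Communication Analysis

We apply Theorem 2 with the elementary bounds $\gamma\le\sqrt{2\mu/w}$ and $\gamma\le\ln(2+2\mu/w)$. Let $a,b$ be agents with $\operatorname{cap}(\{a\},\{b\})\le1/t_{\rm hit}$.

### A. Given mean smoothness

**Corollary 1.** Fix an irreducible $\mathbf P$, $\kappa\ge1$ and $\epsilon\le\min\{1/250,1/n,1/\kappa\}$. Consider all span algorithms and all patterns in Assumption 1. The least cost of reaching accuracy $\epsilon$ on every problem (8) with $\bar L/\mu=\kappa$ is

$$\Theta\big(t_{\rm hit}\sqrt\kappa\,\ln(1/\epsilon)\big),$$

with universal constants. One walk attains this order. If $\kappa$ is bounded, so does Walkman with $\beta_i=L_i+\bar L$.

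*Proof.* Take $L_a=L_b=n\bar L/2$ and all other $L_i=0$. For $A=\{a\}$ and $B=\{b\}$, we get $w=\bar L/2$ and $\gamma\le2/\sqrt\kappa$. Since $1/250<e^{-4}/4$, Theorem 2 gives the lower bound. The upper bounds follow from Theorem 4, and from Theorem 3 with $y_i^0=0$ and Markov's inequality. ∎

In particular, $K$ walks reduce the optimal number of rounds for this class by a factor of at most $O(K)$.

### B. Common smoothness

**Corollary 2.** Let $L_i=L$ for all $i$, let $\kappa\ge1$ be bounded, and let $\epsilon\le1/(64n^2)$. For every irreducible $\mathbf P$, Walkman with $\beta_i=L$ reaches accuracy $\epsilon$ at cost $O(t_{\rm hit}\ln(1/\epsilon))$. Under Assumption 1, every span algorithm needs cost $\Omega(t_{\rm hit}\ln(1/\epsilon)/\ln n)$ on some problem (8).

*Proof.* The upper bound follows from Theorem 3 as above. For $A=\{a\}$ and $B=\{b\}$, we have $w=L/n$ and $\gamma\le\ln(4n)$, so Theorem 2 applies. ∎

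For symmetric $\mathbf P$, the spectral formula for commute times gives $t_{\rm hit}\le2n/(1-\lambda_2(\mathbf P))$ [15, Ch. 3]. Corollary 2 therefore improves (2) by a factor of order at least $\ln^3n/(1-\lambda_2(\mathbf P))$. We close with the graphs of Table I, whose hitting times are standard [15, Ch. 5].

**Example 1 (Complete graph).** Here $t_{\rm hit}=\Theta(n)$. Walkman costs $O(n\ln(1/\epsilon))$, so the factor $\ln^3n$ in (2) can be dropped.

**Example 2 (Two-dimensional torus).** Here $t_{\rm hit}=\Theta(n\ln n)$ and $1-\lambda_2=\Theta(1/n)$. The network factor in Walkman's bound falls from $n^3\ln^3n$ to $n\ln n$. No number of walks brings it below order $n$.

**Example 3 (Cycle).** Here $t_{\rm hit}=\Theta(n^2)$. Take $A$ and $B$ to be opposite arcs of $\lfloor n/4\rfloor$ agents. Then $\operatorname{cap}=\Theta(n^{-2})$ and $w=\Theta(L)$, so Theorem 2 gives $\Omega(n^2\sqrt\kappa\ln(1/\epsilon))$. For bounded $\kappa$, Walkman is thus optimal up to a constant. This is the graph on which the bounds in [1] compare it unfavorably with gossip.

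## VII. Conclusion

Independent stationary walks that share a transition matrix, or are all reversible, relay information at most a constant times as efficiently as one walk with the same link frequencies. For span algorithms at small $\epsilon$, this fixes the worst-case communication of least squares at $\Theta(t_{\rm hit}\sqrt\kappa\ln(1/\epsilon))$, with $\kappa$ defined by the mean smoothness. For bounded $\kappa$, Walkman with local penalties already attains this order. Additional walks may shorten the running time, but they cannot lower the order of this communication cost.

## Appendix A: Proof of Lemma 1

Fix a walk, drop the index $j$, and extend the walk to all times $t\in\mathbb Z$. For a process $S$ with bounded stationary increments, define

$$\Gamma_v(S)=\sup_{t\ge0}\{S_t-S_0-vt\},\qquad Z_v(S)=\Gamma_v(S)+\Gamma_v(-S).$$

Part 1 is a bound on $\mathbb EZ_v(Y)$. Note that $Z_{v+v'}(S+S')\le Z_v(S)+Z_{v'}(S')$.

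We first recall Kingman's argument [18]. Let $\xi=S_1-S_0$ and $Q_t^l=\max_{0\le s\le l}\{S_{t+s}-S_t-vs\}$. Then $Q_0^{l+1}=(Q_1^l+\xi-v)^+$, so

$$(Q_0^{l+1})^2+2vQ_0^{l+1}\le(Q_1^l+\xi)^2.$$

Take expectations, use $\mathbb E(Q_0^{l+1})^2\ge\mathbb E(Q_1^l)^2$, and let $l\to\infty$. We obtain

$$\mathbb E[\xi Q_1^l]\le0\ \text{ for all }l\quad\Longrightarrow\quad\mathbb E\Gamma_v(S)\le\frac{\mathbb E\xi^2}{2v}.\tag{16}$$

*Part 1, case (a).* We have $\mathbb E[Y_1-Y_0\mid X_1,X_2,\dots]=-d^*(X_1)$. This is positive only if $X_1\in B$. In that case $Y_1=1$, so $Q_1^l=0$. Thus (16) applies to $Y$. Exchanging the roles of $A$ and $B$ shows that it also applies to $-Y$. Hence $\mathbb EZ_v(Y)\le e/v$.

*Part 1, case (b).* Let $\mathbf P'$ be the matrix of this walk. We use the forward–backward decomposition of Lyons and Zheng [19]. Define $g=(h^*-\mathbf P'h^*)/2$, and define processes $M$ and $M'$ by $M_0=M'_0=0$ and

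$$M_t-M_{t-1}=\tfrac12\big(h^*(X_t)-\mathbf P'h^*(X_{t-1})\big),\qquad
M'_t-M'_{t-1}=\tfrac12\big(\mathbf P'h^*(X_t)-h^*(X_{t-1})\big).$$

Then

$$Y_t-Y_0=M_t+M'_t+g(X_t)-g(X_0).\tag{17}$$

The increments of $M$ are martingale differences. By reversibility, those of $M'$ are martingale differences in reversed time. Both increments and $g(X_0)$ have second moment at most $e/4$. Let $u=v/4$. We bound the three parts of (17) in turn.

First, (16) applies to $\pm M'$. This gives $\mathbb EZ_u(M')\le e/(4u)$.

Second, we have

$$Z_u(g(X))\le\sum_{t\ge1}\Big[\big(|g(X_t)|-\tfrac{ut}2\big)^++\big(|g(X_0)|-\tfrac{ut}2\big)^+\Big].$$

By stationarity, the right side has mean at most $2\,\mathbb Eg(X_0)^2/u\le2e/(4u)$.

Third, define the stationary process

$$H_t=\sup_{s\le t}\{M_t-M_s-u(t-s)\}+\sup_{s\le t}\{M_s-M_t-u(t-s)\}.$$

Applying (16) in reversed time gives $\mathbb EH_0\le e/(4u)$. The definition also gives $H_{t+1}\ge H_t-2u$.

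Suppose $|M_t|>y+2ut$ for some $t\ge0$ and $y\ge0$. Then $H_t>y+ut$, so $H_s>y$ for all $s\in[t,3t/2]$. These times form more than a third of the integers in $[0,3t/2]$.

The maximal ergodic inequality states that the running averages of a stationary nonnegative sequence ever exceed $1/3$ with probability at most three times its mean. Applying it to $\mathbf 1\{H_s>y\}$ gives

$$\Pr\Big(\sup_{t\ge0}\{|M_t|-2ut\}>y\Big)\le3\Pr(H_0>y).$$

Integrating over $y$ yields $\mathbb EZ_{2u}(M)\le6e/(4u)$. The three bounds sum to $9e/v$.

*Part 2.* Let $J_\eta(S)$ be the largest number of non-overlapping intervals in $[0,T]$ over which $S$ changes by more than $\eta$ in absolute value. Then $J_{\eta+\eta'}(S+S')\le J_\eta(S)+J_{\eta'}(S')$.

For a martingale $S$, mark time $0$. Then mark each successive time at which $S$ has moved by at least $\eta/2$ since the last mark. Every counted interval $[s,t]$ has a mark in $(s,t]$. Orthogonality of the increments between marks gives

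$$\mathbb EJ_\eta(S)\le4\,\mathbb E(S_T-S_0)^2/\eta^2.\tag{18}$$

The same bound holds for a martingale in reversed time.

In case (a), the process $Y_t+\sum_{s=1}^td^*(X_s)$ has increments that are martingale differences in reversed time, with second moment at most $e$. Apply (18) to it with $\eta=1/6$. The added sum has $J_{1/6}\le6\sum_{s=1}^T|d^*(X_s)|$, and the right side has mean $6Te$ by (3).

In case (b), use (17) with $\eta=1/9$. Bound (18) handles $M$ and $M'$. The count $J_{1/9}(g(X))$ is at most twice the number of times $t\in[0,T]$ with $|g(X_t)|>1/18$. By Markov's inequality, its mean is at most $CTe$. ∎

## Appendix B: Proof of Theorem 4

The method combines Nesterov's lower models [17] with gradients taken at a running average, as in [20]. It skips an update when the stored gradients are too old, in the spirit of [21].

Let $w_i=L_i/n$. The token holds a point $x$ and a weight $S$. Agent $i$ stores their values $x_i$ and $S_i$ from its last refresh. Let $\ell_i$ be the tangent plane of $f_i/n$ at $x_i$. We maintain affine functions $\Lambda_i\le S_if_i/n$ and put

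$$\Lambda=\sum_i\big(\Lambda_i+(S-S_i)\ell_i\big),\qquad q_i(z)=(S-S_i)z+S_ix_i-Sx,$$

$$\Omega(z)=S\Big(r(x)+\sum_i\ell_i(x)\Big)-Sr(z)-\Lambda(z)+\sum_i\frac{w_i}{2S_i}\|q_i(z)\|^2.$$

The walk first collects all gradients at zero. It then starts from $S=S_i=1$, $x=x_i=0$ and $\Lambda_i=\ell_i$. At this point $\sup\Omega=\|\nabla F(0)\|^2/(2\mu)$.

Let $\eta=c/(t_{\rm hit}\sqrt\kappa)$ with $c\le1/10$. At each later step, the active agent attempts an advance and then refreshes. We show that neither operation increases $\sup\Omega$.

*Advance.* Put $S^+=e^\eta S$. Skip the advance unless

$$\sum_iw_i\frac{(S^+-S_i)^2}{S_i}\le\mu S^+.\tag{19}$$

If (19) holds, let $\Lambda^+=\Lambda+(S^+-S)\sum_i\ell_i$ and solve

$$\mu S^+\zeta+\nabla\Lambda^+-\sum_i\frac{w_i(S^+-S_i)}{S_i}\,q_i(\zeta)=0\tag{20}$$

for $\zeta$. The coefficient of $\zeta$ is a scalar, which is positive by (19) and $S<S^+$. Replace $S$ by $S^+$ and $x$ by $(Sx+(S^+-S)\zeta)/S^+$.

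The new function $\Omega^+$ is concave by (19). The update does not change $q_i(\zeta)$, so (20) says that $\zeta$ maximizes $\Omega^+$. Convexity of $r$ gives $\Omega^+(\zeta)\le\Omega(\zeta)$. Hence $\sup\Omega$ does not increase.

*Refresh.* The active agent $i$ computes the tangent plane $\ell_i^+$ of $f_i/n$ at $x$. It adds $(S-S_i)\ell_i^+$ to $\Lambda_i$ and sets $(x_i,S_i)=(x,S)$.

Let $\varphi=\ell_i^+-\ell_i$. In terms of the old $x_i$ and $S_i$, the change in $\Omega(z)$ is

$$S\varphi(x)-(S-S_i)\varphi(z)-\frac{w_i}{2S_i}\|q_i(z)\|^2
=S_i\varphi(x_i)-\langle\nabla\varphi,q_i(z)\rangle-\frac{w_i}{2S_i}\|q_i(z)\|^2.$$

If $w_i=0$, this is zero. Otherwise, convexity and smoothness give $\varphi(x_i)\le-\|\nabla\varphi\|^2/(2w_i)$, so the change is nonpositive.

Both operations can be performed locally if the token carries the vectors $x$, $\nabla\Lambda$, $\sum_i\nabla\ell_i$, $\sum_iw_ix_i$ and $\sum_iw_iS_ix_i$, and the scalars $S$, $\sum_iw_iS_i$ and $\sum_iw_i/S_i$.

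*Error bound.* For the analysis only, refresh every agent at the current $x$. The resulting function satisfies $\Omega(x^\star)\ge S(F(x)-F(x^\star))$. Since $\|\nabla F(0)\|\le(\bar L+\mu)\|x^\star\|$, strong convexity gives

$$\|x-x^\star\|^2\le(1+\kappa)^2\|x^\star\|^2/S.\tag{21}$$

*Growth of $S$.* At a given step, let $l_i\ge1$ be the number of steps since agent $i$ last refreshed, or since the initialization ended. Then $S^+/S_i\le e^{\eta l_i}$. So (19) holds whenever

$$\sum_iw_i(\eta l_i)^2e^{\eta l_i}\le\mu.$$

By (15) and $\eta\le1/(10t_{\rm hit})$, the left side has mean at most $C\bar L\eta^2t_{\rm hit}^2=Cc^2\mu$. For a small universal $c$, each advance is therefore skipped with probability at most $1/10$.

By Markov's inequality, at least half of the first $k$ advances are made with probability at least $4/5$. In that event $S\ge e^{\eta k/2}$. Combining this with (21) and the cost of the initial collection proves the theorem. ∎
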